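# CONSTRAINED ADAPTIVE FILTERING WITHOUT MIXING CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the LMS algorithm projected onto an arbitrary compact convex subset of $\mathbb R^N$, with no mixing, Markov, or stationarity hypothesis on the data. Suppose that the sample correlations over blocks of $n$ observations converge at the rate $n^{-1/2}$ in $\mathcal L^p$ for some $p>2$, uniformly over the blocks, and that the limiting input correlation matrix is positive definite. We prove that the mean-square deviation of the filter is $O(\mu)$ for a small constant step-size $\mu$, and $O(1/k)$ for suitable vanishing step-sizes. The constants do not depend on the shape of the set. Tail bounds on the sample correlations also carry over to the filter. A converse is given for bounded stationary data, and the $O(\mu)$ bound is shown to fail for $p=2$. The main tool is a maximal inequality in which convexity and finite dimension replace the martingale property.

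## INTRODUCTION

The LMS algorithm adjusts the taps of a linear filter by one stochastic gradient step per sample. When the filter must lie in a convex set $S$, each step is followed by a projection onto $S$. For independent data and a small step-size $\mu$, the mean-square deviation from the optimal constrained filter is of order at most $\mu$ in steady state. Since signals are seldom independent, one would like to know which kinds of dependence preserve this bound.

Krieger and Masry [12] proved it for a hypercube and a hypersphere under mixing conditions. Combettes and Bondon [4] extended it to every compact convex set, assuming $\sum\rho_i<+\infty$ or $\sum\alpha_i^{\delta/(2+\delta)}<+\infty$ together with moment conditions. Later rates for projected stochastic gradient methods assume mixing in total variation [6], Markov noise [19], or a forgetting property of conditional expectations [8]. Limit laws are known when the constraint set has additional structure [2, 5]. Hypotheses that decouple the iterate from the future data are restrictive. For instance, independent binary symbols passed through a one-pole filter need not be $\alpha$-mixing [1].

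Another approach uses only the partial sums of the noise. It gives convergence of constrained algorithms [13] and, without constraints, sharp conditions for convergence and for rates [3, 11]. For a polyhedron, the reflected path is a Lipschitz function of the accumulated noise, with a constant depending on the polyhedron [7]. For general convex sets, the classical estimate involves the total variation of the reflection term [20], and bounded sensitivity to accumulated perturbations fails for general convex gradient flows [18]. The difficulty is that projections rectify the noise: oscillations that a linear recursion would average out can produce a systematic drift.

In this paper we show that partial sums nevertheless govern the projected algorithm for every compact convex set. Proposition 3 bounds the error of the filter by the $\mathcal L^p$ error of the sample correlations, $p>2$, for arbitrary data. Proposition 4 does the same for tail probabilities. For bounded stationary data with regular inputs, Proposition 5 shows that a $\sqrt\mu$ error bound in weak $\mathcal L^q$, $q>2$, holds under every compact convex constraint if and only if it holds under one inactive constraint. Proposition 6 shows that the mean-square analogue is false. To our knowledge these results are new, as is the underlying inequality, Proposition 1.

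That inequality starts from the dyadic decomposition of Young [22]. For sums growing like $\sqrt n$, this decomposition gives the same bound at every time scale and therefore loses logarithmic factors. We use convexity and John's theorem [10] to find coordinates in each of which the contributions decay geometrically away from a single scale.

The results have three limitations. The constants depend on $N$, unavoidably so in Proposition 1. The additional estimation error is bounded on average over time. Finally, since $p>2$, the borderline moment cases of [4] are not recovered.

## NOTATIONS AND ASSUMPTIONS

The euclidean and spectral norms are denoted by $\|\cdot\|$, and the norm of $\mathcal L^p(\mathsf P)$ by $\|\cdot\|_p$. For a sequence $(a_k)$ we write $a(s,t)=\sum_{s<k\le t}a_k$. Throughout,
$$p\in\,]2,+\infty[,\qquad \theta=1-2/p,\qquad b=(1-2^{-\theta/2})^{-1}.$$

The data are random vectors $\underline X_k\in\mathbb R^N$ and random variables $Y_k$, $k\ge1$. We put $H_k=\underline X_k\underline X_k^t$. We fix a vector $r\in\mathbb R^N$ and a symmetric matrix $R$ with smallest eigenvalue $\lambda_1>0$. For stationary data these will be $r=\mathsf EY_k\underline X_k$ and $R=\mathsf EH_k$, but in general no such relation is required.

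The feasibility set $S$ is nonempty, closed, convex, and contained in the ball of radius $B$ about $0$. The optimal filter $w^*$ is the minimizer over $S$ of
$$\Theta(w)=\tfrac12w^tRw-w^tr.\tag{1}$$
Given $w_0\in S$ and deterministic step-sizes $\mu_k>0$, the constrained LMS algorithm is
$$w_k=P_S\big(w_{k-1}-\mu_k(H_kw_{k-1}-Y_k\underline X_k)\big),\tag{2}$$
where $P_S$ is the projection onto $S$. For a block $J$ of consecutive indices, and for $n\ge1$, define
$$V_J=\frac1{\sqrt{|J|}}\Big(\Big\|\sum_{k\in J}(H_k-R)\Big\|+\Big\|\sum_{k\in J}(Y_k\underline X_k-r)\Big\|\Big),\qquad \sigma(n)=\sup_{|J|\le n}\|V_J\|_p.\tag{3}$$
Our bounds are expressed in terms of $\sigma(n)$. They give the rates of the independent case under the following condition.

**Assumption 1.** $\sup_n\sigma(n)<+\infty$ for some $p>2$.

For jointly stationary $(X_k)$ and $(Y_k)$, with $\underline X_k=[X_k,\dots,X_{k-N+1}]^t$, Assumption 1 holds in each of the following cases.

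(a) The data are $\rho$-mixing, have moments of some order larger than $4$, and satisfy $\sum_i\rho_{2^i}<+\infty$. Under this rate, sums of $n$ centered stationary variables in $\mathcal L^p$, $p>2$, are $O(\sqrt n)$ in $\mathcal L^p$ [17]. The rate $\rho_i=O((\log i)^{-2})$ is thus sufficient.

(b) The data are $\alpha$-mixing, have moments of order $4+2\delta$, and $\alpha_i=O(i^{-a})$ with $a>(2+\delta)/\delta$. By [21], the same moment bound holds for variables in $\mathcal L^s$, $s>p$, when $\sum i^{p/2-1}\alpha_i^{1-p/s}<+\infty$. Take $s=2+\delta$ and $p$ close to $2$.

(c) Both processes are obtained from independent equiprobable signs through filters with summable impulse responses.

(d) The processes are centered and jointly gaussian, with square-summable auto- and cross-covariances.

In (c) and (d), the entries of the sums in (3) are centered quadratic forms of variance $O(|J|)$, and hypercontractivity [9, 16] gives Assumption 1 with $p=4$. No mixing is required.

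## A MAXIMAL INEQUALITY

We first recall a standard fact [15]. If $\|\xi(s,t)\|_p\le\sigma\sqrt{t-s}$ for all $s<t$, then
$$\Big\|\max_{s<t\le s+n}\|\xi(s,t)\|\Big\|_p\le\sum_{2^j\le n}(n2^{-j})^{1/p}\sigma2^{j/2}\le b\sigma\sqrt n,\tag{4}$$
because each initial segment is a union of dyadic blocks of distinct lengths.

The next result bounds a discrete stochastic integral without any filtration. The vectors $n_k$ represent the reaction of the constraint.

**Proposition 1.** Let $D\subset\mathbb R^N$ be a Borel set containing $0$, and let $\varphi:D\to[0,+\infty[$ be a Borel function with $\varphi(0)=0$. Let $x_0$ and $(x_k,\xi_k,f_k,n_k)_{1\le k\le T}$ be random vectors such that, for $1\le k\le T$,
$$x_k=x_{k-1}+\xi_k-f_k-n_k\in D,\qquad(\forall y\in D)\ \ \langle n_k,y-x_k\rangle\le\varphi(y).\tag{5}$$
Suppose that $\|\xi(s,t)\|_p\le\sigma\sqrt{t-s}$ for $0\le s<t\le T$, and that
$$Q^2=\mathsf E\Big[\max_{0\le k\le T}\|x_k\|^2+\Big(\sum_{k=1}^T\|f_k\|\Big)^2+\sum_{k=1}^T\big(\varphi(x_k)+\langle n_k,x_k\rangle\big)\Big]\tag{6}$$
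is finite. Then, with $K=42b^2N$,
$$\mathsf E\max_{1\le t\le T}\Big|\sum_{k=1}^t\langle\xi_k,x_k\rangle\Big|\le K\sigma\sqrt T\,\big(K\sigma\sqrt T+Q\big).\tag{7}$$

*Proof.* Taking $y=0$ in (5) shows that $\langle n_k,x_k\rangle\ge0$, so every term in (6) is nonnegative.

*Reductions.* Let $\tau$ be the first index at which the maximum in (7) is attained. For $k>\tau$, set $\xi_k=f_k=n_k=0$ and $x_k=x_\tau$. Replace $f_1$ by $f_1-x_0$, and then set all four sequences to $0$ for $k\le0$. The recursion in (5) now holds for all $k\in\mathbb Z$. By (4), with $\sigma_0=b\sigma$,
$$\|\xi(s,t)\|_p\le\sigma_0\,\big(\operatorname{card}\{k: s<k\le t,\ 1\le k\le T\}\big)^{1/2}.\tag{8}$$
Put $Z=\max\|x_k\|$, $F=\sum\|f_k\|$, $h_k=f_k+n_k$, and $Q_0=Q/\sqrt T$. Then $\|Z\|_2\le Q$ and $\|F\|_2\le2Q$.

Let $\nu$ be the measure on $\Omega\times\mathbb Z$ defined by $\int a\,d\nu=T^{-1}\mathsf E\sum_{k=1}^\tau a_k$. Its mass is at most $1$. We write $|\cdot|_s$ for the norm of $\mathcal L^s(\nu)$, and $(\delta_mz)_k=z_k-z_{k-m}$. Let $u_k=\xi(0,k)$ and $v_k=h(0,k)$, both zero for $k\le0$, so that $x=u-v$.

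For $m=1,2,4,\dots$, define
$$A_m=\frac1{mT}\sum_k\sum_{j=1}^m\langle\xi_k,x_k-x_{k-j}\rangle,\qquad L=\sup_m\mathsf E|A_m|,\qquad\Lambda=\sigma_0^2+Q_0^2+L.\tag{9}$$
Since $|A_m|\le2ZT^{-1}\sum\|\xi_k\|$, the number $L$ is finite. As $m\to+\infty$, $TA_m$ tends to $\sum_{k\le\tau}\langle\xi_k,x_k\rangle$. The left side of (7) is therefore at most $TL$.

*Step 1: increments.* For $s<t$,
$$\|x_t-x_s\|^2\le2\sum_{s<k\le t}\langle x_k-x_{k-1},x_k-x_s\rangle=2\sum_{s<k\le t}\langle\xi_k-f_k-n_k,x_k-x_s\rangle.\tag{10}$$
By (5), the term $-\langle n_k,x_k-x_s\rangle$ is at most $\varphi(x_s)$ if $1\le s\le\tau$, and at most $0$ otherwise. Take $t=s+m$, sum over $s\in\mathbb Z$, divide by $T$, and take expectations. This gives
$$|\delta_mx|_2^2\le2mL+4m\,\mathsf E(ZF)/T+2mQ_0^2\le10m\Lambda.$$
Together with (8), we obtain
$$|\delta_mx|_2\le5\sqrt{m\Lambda},\qquad|\delta_mv|_2\le5\sqrt{m\Lambda}.\tag{11}$$

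*Step 2: choice of coordinates.* Work on the product space with measure $\nu\otimes\nu$, and use a prime for the second variable. By (5),
$$\langle h',x\rangle\le\varphi(x)+\langle n',x'\rangle+\|f'\|\,\|x\|.$$
The right side is nonnegative and has integral at most $3Q_0^2$. Moreover, $\int h\,d\nu=T^{-1}\mathsf E(\xi(0,T)-x_\tau)$ and $\|\int x\,d\nu\|\le Q$. Hence the integral of $\langle h',x\rangle$ has modulus at most $(\sigma_0+Q_0)Q_0$. Since $|t|=2t^+-t$,
$$\iint|\langle h',x\rangle|\,d\nu\,d\nu\le7Q_0^2+\sigma_0Q_0\le8\Lambda.\tag{12}$$

John's theorem [10] states that every norm in dimension at most $N$ is within a factor $\sqrt N$ of a hilbertian norm. Apply it to the seminorm $y\mapsto\int|\langle y,x\rangle|\,d\nu$, on the orthogonal complement of its kernel. We obtain a deterministic orthonormal basis and numbers $\omega_i\ge0$ such that, with superscripts denoting coordinates,
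$$\Big(\sum_i\omega_i^2(y^i)^2\Big)^{1/2}\le\int|\langle y,x\rangle|\,d\nu\le\sqrt N\Big(\sum_i\omega_i^2(y^i)^2\Big)^{1/2}.$$
Let $a_i=|x^i|_1$ and $d_i=|h^i|_1$. Then $a_i\le\sqrt N\omega_i$. The Cauchy-Schwarz inequality and (12) give
$$\sum_ia_id_i\le N\int\Big(\sum_i\omega_i^2(h^i)^2\Big)^{1/2}d\nu\le8N\Lambda.\tag{13}$$

*Step 3: one scale per coordinate.* Fix $i$ and drop it from the notation. For a scalar sequence $z$ vanishing for $k\le0$, let
$$A_m(z)=\frac1{mT}\sum_k\sum_{j=1}^m\xi_k(z_k-z_{k-j}).$$
A direct computation gives
$$A_{2m}(z)-A_m(z)=\frac1{2mT}\sum_s\xi(s,s+m)\,(\delta_mz)_s,$$
and only the indices $1\le s\le\tau$ contribute. Since $1/p+\theta+(1-\theta)/2=1$, Hölder's inequality yields
$$\mathsf E|A_{2m}(z)-A_m(z)|\le\frac{\sigma_0}{2\sqrt m}\,|\delta_mz|_1^\theta\,|\delta_mz|_2^{1-\theta}.$$
We have $|\delta_mx|_1\le2a$ and $|\delta_mv|_1\le md$. Thus, by (11),
$$\mathsf E|A_{2m}(x)-A_m(x)|\le\tfrac52\sigma_0\Lambda^{(1-\theta)/2}(a/\sqrt m)^\theta,\tag{14}$$
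$$\mathsf E|A_{2m}(v)-A_m(v)|\le\tfrac52\sigma_0\Lambda^{(1-\theta)/2}(d\sqrt m)^\theta.\tag{15}$$
Also $\mathsf E|A_1(v)|\le5\sigma_0\sqrt\Lambda$. The pairing of the noise with its own partial sums is explicit:
$$A_m(u)=\frac1{2mT}\sum_s\Big(\xi(s,s+m)^2+\sum_{s<k\le s+m}\xi_k^2\Big).$$
By (8), $\mathsf E|A_m(u)|\le\sigma_0^2$.

Let $m^*$ be the smallest of $1,2,4,\dots$ that is at least $a/d$, with $m^*=+\infty$ if $d=0$. Given $m$, put $m'=\min\{m,m^*\}$ and write
$$A_m(x)=\big[A_m(x)-A_{m'}(x)\big]-\big[A_{m'}(v)-A_1(v)\big]+A_{m'}(u)-A_1(v).$$
Bound the first bracket by summing (14) over scales at least $a/d$, and the second by summing (15) over scales less than $a/d$. Both sums are geometric, so
$$\mathsf E|A_m(x)|\le5b\sigma_0\Lambda^{(1-\theta)/2}(ad)^{\theta/2}+6\sigma_0\sqrt\Lambda.$$

*Conclusion.* By (13) and concavity, $\sum_i(a_id_i)^{\theta/2}\le3N\Lambda^{\theta/2}$. Summing over the coordinates gives
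$$L\le21bN\sigma_0\sqrt\Lambda\le\tfrac12K\sigma\big(\sigma_0+Q_0+\sqrt L\big).$$
Hence $L\le K\sigma(\sigma_0+Q_0)+K^2\sigma^2/4\le K\sigma(K\sigma+Q_0)$, which proves (7). □

A first consequence concerns additive noise and requires no boundedness. Recall that $\operatorname{prox}_{\mu f}(z)$ is the minimizer of $\mu f+\frac12\|\cdot-z\|^2$. It equals $P_S(z)$ when $f$ is the indicator function of $S$.

**Proposition 2.** Let $f:\mathbb R^N\to\,]-\infty,+\infty]$ be proper, lower semicontinuous, and convex, and let $\bar w$ minimize $f$. Fix $w_0\in\mathbb R^N$ and $\mu>0$. Let $w_k=\operatorname{prox}_{\mu f}(w_{k-1}+\mu\eta_k)$, where $\|\eta(s,t)\|_p\le\sigma\sqrt{t-s}$ for $0\le s<t\le T$. Then
$$\mathsf E\max_{k\le T}\|w_k-\bar w\|^2+\mu\sum_{k=1}^T\mathsf E\big(f(w_k)-f(\bar w)\big)\le4\|w_0-\bar w\|^2+24K^2\mu^2\sigma^2T.\tag{16}$$

*Proof.* Put $x_k=w_k-\bar w$, $\xi_k=\mu\eta_k$, $f_k=0$, and $\varphi=\mu(f(\bar w+\cdot)-f(\bar w))$ on its domain $D$. The vector $n_k=x_{k-1}+\xi_k-x_k$ is a subgradient of $\varphi$ at $x_k$. Hence (5) holds and $\varphi(x_k)\le\langle n_k,x_k\rangle$.

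Let $W$ be the maximum in (7). It is integrable, since $\|x_k\|\le\|x_0\|+\sum_j\|\xi_j\|$. For every $t$,
$$\|x_t\|^2+2\sum_{k\le t}\langle n_k,x_k\rangle\le\|x_0\|^2+2W.$$
Thus $Q^2\le2\|x_0\|^2+4\mathsf EW<+\infty$. With $a=K\mu\sigma\sqrt T$, (7) gives $Q^2\le2\|x_0\|^2+4a^2+4aQ$. Therefore $Q^2\le4\|x_0\|^2+24a^2$. □

## STOCHASTIC ALGORITHM

We now return to (2), where the noise is also multiplicative. Put $t_k=\mu_1+\dots+\mu_k$.

**Proposition 3.** There are constants $c>0$, depending only on $R$, and $C$, depending only on $(N,p,R,r,B)$, with the following property. Suppose that
$$\mu_1\le c,\qquad(\forall k\ge1)\ \ 0\le\frac1{\mu_{k+1}}-\frac1{\mu_k}\le c.\tag{17}$$
Then, for any data and any feasibility set as above, the iterates (2) satisfy
$$(\forall k\ge1)\quad\mathsf E\|w_k-w^*\|^2\le C\big(e^{-ct_k}+\mu_k\,\sigma(1/\mu_k)^2\big).\tag{18}$$
If $\mu_k=\mu$ is constant, then also
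$$(\forall n\ge1/\mu)\quad\frac1n\sum_{k=1}^n\mathsf E\big(\Theta(w_k)-\Theta(w^*)\big)\le C\Big(\frac1{\mu n}+\mu\,\sigma(1/\mu)^2\Big).\tag{19}$$

*Proof.* The constant $C$ may change from line to line. Set
$$h_0=\min\Big\{1,\frac1{2\operatorname{tr}R}\Big\},\qquad\varepsilon=\frac{\lambda_1h_0}{16},\qquad\beta=\frac\varepsilon{52},\qquad c=\min\Big\{\frac{h_0}4,\frac\beta8\Big\},$$
and note that $\varepsilon<1$. Put
$$x_k=w_k-w^*,\qquad g=Rw^*-r,\qquad\eta_k=Y_k\underline X_k-r-(H_k-R)w^*.$$

*Step 1: one window.* Fix $l\ge0$, and let $\mu=\mu_{l+1}$ and $T=2\lfloor h_0/(2\mu)\rfloor$. We may assume that $\sigma=\sigma(1/\mu)$ is finite. By (17), $h_0/2\le\mu T\le h_0$, and $\mu/2\le\mu_k\le\mu$ for $l<k\le l+T$. Renumber the indices so that $l=0$.

Since the step-sizes are nonincreasing, summation by parts gives, for every block $J$ in the window,
$$\Big\|\sum_{k\in J}\mu_k(H_k-R)\Big\|_p\le\mu\sigma\sqrt{|J|},\qquad\Big\|\sum_{k\in J}\mu_k\eta_k\Big\|_p\le(1+B)\mu\sigma\sqrt{|J|}.\tag{20}$$
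Let $G$ be the event on which
$$\sum_{k=1}^T\mu_k\|\underline X_k\|^2\le1\qquad\text{and}\qquad\sum_{T/2<k\le T}\mu_kH_k\succeq\varepsilon I.\tag{21}$$
We have $\sum_{k\le T}\mu_k\operatorname{tr}R\le1/2$ and $\sum_{T/2<k\le T}\mu_kR\succeq2\varepsilon I$. By (20) and Chebyshev's inequality, $\mathsf P(G^c)\le C\mu\sigma^2$.

Let $z_k$ be the argument of $P_S$ in (2), and define
$$\xi_k=\mu_k\eta_k,\qquad f_k=\mu_kH_kx_{k-1},\qquad n_k=z_k-w_k+\mu_kg.$$
Then $x_k=x_{k-1}+\xi_k-f_k-n_k$. Let $D=S-w^*$ and $\varphi(y)=\mu\langle g,y\rangle$. By optimality of $w^*$, $\varphi\ge0$ on $D$. The characterization of the projection gives $\langle n_k,y-x_k\rangle\le\mu_k\langle g,y-x_k\rangle$ for $y\in D$. Hence (5) holds, and
$$\langle n_k,x_k\rangle\ge\mu_k\langle g,x_k\rangle\ge\varphi(x_k)/2.\tag{22}$$

In Steps 2 and 3 we work on $G$. Formally, all four sequences, including $x_0$, are set to zero outside $G$. This preserves (5) and the bound on the sums of the $\xi_k$. We denote by $e$ the value of $\mathsf E\|x_0\|^2$ before this modification.

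*Step 2: energy balance.* Since $\mu_k\|H_k\|\le1$ on $G$,
$$2\langle f_k,x_k\rangle\ge\mu_k(\underline X_k^tx_{k-1})^2-\|x_k-x_{k-1}\|^2.$$
The identity $\|x_k\|^2-\|x_{k-1}\|^2+\|x_k-x_{k-1}\|^2=2\langle x_k-x_{k-1},x_k\rangle$ then gives
$$\|x_k\|^2+\Delta_k\le\|x_{k-1}\|^2+2\langle\xi_k,x_k\rangle,\tag{23}$$
where $\Delta_k=2\langle n_k,x_k\rangle+\mu_k(\underline X_k^tx_{k-1})^2\ge0$.

Let $\Delta=\sum_{k\le T}\Delta_k$, and let $W$ be the maximum in (7). By (23), both $\max_k\|x_k\|^2$ and $\|x_T\|^2+\Delta$ are at most $\|x_0\|^2+2W$. By (21) and the Cauchy-Schwarz inequality,
$$\Big(\sum\|f_k\|\Big)^2\le\sum\mu_k(\underline X_k^tx_{k-1})^2\le\Delta.$$
With (22), this shows that $Q^2\le3e+6\mathsf EW$, which is finite because $S$ is bounded.

Put $a=K(1+B)\mu\sigma\sqrt T$, so that $a^2\le C\mu\sigma^2$. Proposition 1 gives $\mathsf EW\le a^2+a(3e+6\mathsf EW)^{1/2}$, whence
$$\mathsf EW\le8a^2+4a\sqrt e.\tag{24}$$

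*Step 3: contraction.* We adapt the usual persistent excitation argument. By (22), there is a random index $s\in\{1,\dots,T/2\}$ with $\varphi(x_s)\le2\Delta/T$. Let
$$\Gamma=\max_{s\le t\le T}\|x_t-x_s\|,\qquad U=\max_{0\le j<t\le T}\|\xi(j,t)\|.$$
By (4) and (20), $\|U\|_2\le a$. Inequalities (10) and (5) give
$$\Gamma^2\le4W+2U\|x_s\|+2\Gamma\sqrt\Delta+4\Delta,$$
and therefore $\Gamma^2\le8W+4U\|x_s\|+12\Delta$. By (21),
$$\varepsilon\|x_s\|^2\le\sum_{T/2<k\le T}\mu_k(\underline X_k^tx_s)^2\le2\Delta+2\Gamma^2\le26\Delta+16W+8U\|x_s\|.$$
Thus $\varepsilon\|x_s\|^2\le52\Delta+32W+64U^2/\varepsilon$. Since (23) gives $\|x_T\|^2\le\|x_s\|^2+4W$, we obtain
$$\beta\|x_T\|^2\le\Delta+W+2U^2/\varepsilon.$$
Adding $\|x_T\|^2+\Delta\le\|x_0\|^2+2W$ and using (24), we find
$$(1+\beta)\,\mathsf E\big(\|x_T\|^21_G\big)\le e+12a\sqrt e+Ca^2\le(1+\beta/2)e+Ca^2.$$

*Step 4: iteration.* We return to the unmodified sequences. On $G^c$, both $\|x_k\|^2$ and $\Theta(w_k)-\Theta(w^*)$ are at most $C$. Hence
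$$\mathsf E\|x_T\|^2\le(1-\beta/4)e+C\mu\sigma^2.\tag{25}$$
Since $\Theta(w_k)-\Theta(w^*)=\langle g,x_k\rangle+\frac12x_k^tRx_k$, inequalities (22)–(24) also give
$$\max_{k\le T}\mathsf E\|x_k\|^2+\sum_{k=1}^T\mu_k\mathsf E\big(\Theta(w_k)-\Theta(w^*)\big)\le C(e+\mu\sigma^2).\tag{26}$$

Partition the positive integers into consecutive windows, numbered $j=0,1,\dots$. Let $m_j$ be the first step-size of window $j$, and let $e_j$ be the corresponding value of $e$. By (17), $m_j\le(1+c)m_{j+1}$. Also $(1-\beta/4)(1+c)\le1-\beta/8$. Iterating (25) therefore gives
$$e_j\le C(1-\beta/4)^j+Cm_j\,\sigma(1/m_j)^2.$$
If $k$ lies in window $j$, then $t_k\le j+1$ and $\mu_k\le m_j\le2\mu_k$. Thus (26) yields (18). For a constant step-size, summing (26) over the at most $C\mu n$ windows that meet $\{1,\dots,n\}$ yields (19). □

Under Assumption 1, a constant step-size $\mu\le c$ gives $\limsup_k\mathsf E\|w_k-w^*\|^2=O(\mu)$. This is the conclusion of [4, Proposition 3], now without mixing. The choice $\mu_k=a/(k+k_0)$, with $a\ge1/c$ and $k_0\ge a/c$, gives $\mathsf E\|w_k-w^*\|^2=O(1/k)$. For long-memory data with $\sigma(n)=O(n^{H-1/2})$, $1/2<H<1$, the steady-state bound is $O(\mu^{2-2H})$. If $S$ is an intersection of several convex sets, the constants depend neither on their number nor on the angles at which they meet.

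Proposition 3 requires neither centering nor stationarity, so it can be applied after conditioning on any event. This turns it into a tail bound.

**Proposition 4.** Suppose that (17) holds, and fix $k$. Let $\psi:\,]0,1]\to[0,+\infty[$ be nonincreasing, and suppose that $\mathsf P(V_J>\psi(u))\le u$ for every $u$ and every block with $|J|\le1/\mu_k$. Then, for every $\delta\in\,]0,1[$, with probability at least $1-\delta$,
$$\|w_k-w^*\|^2\le C\Big(e^{-ct_k}+\mu_k\Big(\frac1\delta\int_0^\delta\psi(u)^p\,du\Big)^{2/p}\Big),\tag{27}$$
where $c$ and $C$ are the constants of Proposition 3.

*Proof.* Let $A$ be the event on which (27) fails, and suppose that $\mathsf P(A)>\delta$. The decreasing rearrangement of $V_J$ is at most $\psi$, so
$$\mathsf E(V_J^p\mid A)\le\frac1{\mathsf P(A)}\int_0^{\mathsf P(A)}\psi^p\le\frac1\delta\int_0^\delta\psi^p.$$
Apply (18) under $\mathsf P(\cdot\mid A)$, with the same $R$ and $r$. It shows that $\mathsf E(\|w_k-w^*\|^2\mid A)$ is at most the right side of (27). This contradicts the definition of $A$. □

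For example, if $\mathsf P(V_J>t)\le2e^{-t^2/s^2}$ for all $J$ and $t$, then the last term in (27) is $O(\mu_ks^2\log(2/\delta))$. Thus any Hoeffding inequality for the sample correlations gives one for the constrained filter, with no additional factor of $\log k$ or $\log(1/\mu_k)$.

## NECESSITY OF THE HYPOTHESES

Let $\|V\|_{q,\infty}=\sup_{t>0}t\,\mathsf P(\|V\|>t)^{1/q}$. For $q>1$, this quantity is equivalent to a norm. We say that $S$ has property $(\mathcal P_q)$ if, for every $w_0\in S$, algorithm (2) with constant step-size $\mu$ satisfies
$$\limsup_{k\to+\infty}\|w_k-w^*\|_{q,\infty}=O(\sqrt\mu)\quad\text{as }\mu\downarrow0.$$

**Proposition 5.** Let the data be bounded and stationary, with correlations $R$ and $r$. Let $q>2$, and suppose that $\|\sum_{k\le n}(H_k-R)\|_{q,\infty}=O(\sqrt n)$. Then the following are equivalent.

(i) $\|\sum_{k\le n}(Y_k\underline X_k-r)\|_{q,\infty}=O(\sqrt n)$.

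(ii) Every nonempty compact convex set has property $(\mathcal P_q)$.

(iii) The closed unit ball $S_0$ centered at the unconstrained optimum $R^{-1}r$ has property $(\mathcal P_q)$.

*Proof.* If (i) holds, apply Proposition 4 with $p\in\,]2,q[$ and with $\psi(u)$ a multiple of $u^{-1/q}$. This bounds $\|w_k-w^*\|_{q,\infty}$ by a multiple of $e^{-c\mu k/2}+\sqrt\mu$, which gives (ii). Clearly (ii) implies (iii).

Assume (iii), and take $S=S_0$. Then $w^*=R^{-1}r$ and $\eta_k=Y_k\underline X_k-H_kw^*$. Let $M$ bound $\|H_k\|$ and $\|H_kw-Y_k\underline X_k\|$ for $w\in S_0$. Given a large $n$, take $\mu=1/(2Mn)$.

If $\|x_l\|\le1/2$, the projection is inactive during the next $n$ steps, so
$$\mu\,\eta(l,l+n)=x_{l+n}-x_l+\mu\sum_{l<k\le l+n}H_kx_{k-1}.$$
If $\|x_l\|>1/2$, then $\mu\|\eta(l,l+n)\|\le1/2<\|x_l\|$. In both cases,
$$\mu\|\eta(l,l+n)\|\le\|x_{l+n}\|+\|x_l\|+\frac1n\sum_{l<k\le l+n}\|x_{k-1}\|.$$
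Let $l\to+\infty$. By stationarity and (iii), $\|\eta(0,n)\|_{q,\infty}=O(\mu^{-1/2})=O(\sqrt n)$. Since $Y_k\underline X_k-r=\eta_k+(H_k-R)w^*$, we obtain (i). □

In mean square this equivalence fails. A constraint that is satisfied by the unconstrained optimum can worsen the order of the error. The example uses a logarithmic singularity, as does Menshov's example for orthogonal series [14].

**Proposition 6.** Let $N=1$, $\underline X_k=1$, and $w_0=0$. There is a centered stationary process $(Y_k)$, with $|Y_k|\le1$ and $\|Y(s,t)\|_2\le3\sqrt{t-s}$, for which algorithm (2) with constant step-size $\mu\in\,]0,1[$ behaves as follows. For $S=[-1,1]$, one has $\mathsf E|w_k-w^*|^2\le9\mu$ for all $k$. For $S=[0,1]$,
$$\limsup_{\mu\downarrow0}\ \liminf_{k\to+\infty}\ \mu^{-1}\mathsf E|w_k-w^*|^2=+\infty.\tag{28}$$

*Proof.* In both cases $w^*=0$. Let $M\ge2$ be even, and let $[j]$ denote the distance from the integer $j$ to $2M^2\mathbb Z$. Put
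$$u(j)=\sum_{0\le i<[j]}\frac M{M+i},\qquad Y^M_k=u(k+\vartheta)-u(k+\vartheta-1),$$
where $\vartheta$ is uniform on $\{1,\dots,2M^2\}$. This process is centered, stationary, and bounded by $1$.

If $d=\min\{[j],[j+m]\}$, then $|u(j+m)-u(j)|\le M\log(1+m/(d+1))$. Each value of $d$ arises from at most four residues $j$. Hence
$$\mathsf E\,Y^M(0,m)^2\le2\int_0^{+\infty}\log^2(1+m/t)\,dt=\frac{2\pi^2}3m\le9m.$$
Take independent processes $Y^{M_i}$ with $M_i=2^{4^i}$, and let $Y=\sum_{i\ge1}2^{-i}Y^{M_i}$. Then $Y$ satisfies the stated bounds.

For $S=[-1,1]$ the projection never acts. Setting $Y_j=0$ for $j\le0$, we have
$$w_k=\sum_{m\ge1}\mu^2(1-\mu)^{m-1}Y(k-m,k).$$
The inequalities of Minkowski and Jensen give $\|w_k\|_2\le3\sqrt\mu$.

For $S=[0,1]$ only the lower bound acts, and
$$w_k=\max_{0\le s\le k}\ \mu\sum_{s<j\le k}(1-\mu)^{k-j}Y_j.$$
First use the input $Y^M$, with $\mu=M^{-2}$ and $k\ge M^2$. With probability $1/4$, $k+\vartheta$ is congruent modulo $2M^2$ to some $j\in\,]M^2/2,M^2]$. The last $j$ inputs are then positive, and their sum is $u(j)\ge M\log(1+M/2)$. Since $(1-\mu)^{M^2}\ge1/4$,
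$$\mathsf Ew_k^2\ge\frac\mu{64}\log^2(1+M/2).$$

Now $w_k^2$ is a convex function of the input, positively homogeneous of degree $2$. For the input $Y$ and $\mu=M_i^{-2}$, Jensen's inequality conditional on $Y^{M_i}$ therefore gives
$$\mu^{-1}\mathsf Ew_k^2\ge\frac{4^{-i}}{64}\log^2(1+M_i/2)\qquad(k\ge M_i^2).$$
The right side tends to $+\infty$ with $i$, which proves (28). □

Finally, the constant in Proposition 2, and hence that in Proposition 1, must grow with the dimension. The reason is that each coordinate can rectify the noise at its own scale.

**Proposition 7.** Let $N\ge2$, and let $T$ be a positive multiple of $8\cdot4^{N-1}$. There are a polyhedral cone $S\subset\mathbb R^N$, a point $w_0\in S$, and deterministic vectors $\eta_k$ with $\|\eta(s,t)\|\le5\sqrt{t-s}$, such that $w_k=P_S(w_{k-1}+\eta_k)$ satisfies
$$\|w_T-w_0\|^2\ge(N-1)T/2.$$

*Proof.* Put $Z=((N-1)T/2)^{1/2}$, $w_0=(0,\dots,0,Z)$, and
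$$S=\{w:\ |w^i|\le2^iw^N/Z\ \text{ for }1\le i<N\}.$$
Let $\eta^N_k=0$. For $i<N$, let $\eta_k^i$ take the values $2^{-i}$ and $-2^{-i}$ in alternating runs of length $8\cdot4^i$. Then
$$\|\eta(s,s+m)\|^2\le\sum_i\min\{m^24^{-i},64\cdot4^i\}\le22m.$$

The normal cones of $S$ are generated by vectors $\pm e_i-(2^i/Z)e_N$, where $(e_i)$ is the standard basis. Hence a projection that changes the coordinates $w^i$ by $\gamma_i$, $i<N$, raises $w^N$ by at least $\sum_i2^i|\gamma_i|/Z$. In particular, $w_k^N$ is nondecreasing.

If $w_T^N>2Z$, we are done. Otherwise $|w_k^i|\le2^{i+1}$ throughout. During each run, the noise moves coordinate $i$ by $8\cdot2^i$, so the projections correct it by at least $4\cdot2^i$ in total. Therefore
$$w_T^N-Z\ge\sum_{i<N}\frac T{8\cdot4^i}\cdot\frac{4\cdot4^i}Z=Z.\qquad\square$$

For fixed $p$, the best constant in the last term of (16) thus grows at least like $N$ and at most like $N^2$. We do not know its exact order.
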